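\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[Brunn--Minkowski and log-Sobolev inequalities for Coulomb and Riesz energies]{Brunn--Minkowski and sharp logarithmic Sobolev inequalities for the Coulomb energy and the Riesz energies of order $s\le 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\Z{\mathbb Z}
\newcommand\T{\mathbb T}
\newcommand\E{\mathbb E}
\newcommand\cI{\mathcal I}
\newcommand\cE{\mathcal E}
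\newcommand\cG{\mathcal G}
\newcommand\cP{\mathcal P}
\newcommand\cO{\mathcal O}
\newcommand\cD{\mathcal D}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
In this paper, we consider the energy of a gas in $\R^d$, $d\ge2$, whose particles repel through the kernel of $(-\Delta)^{-s}$, where either $s=1$ (the Coulomb case) or $0<s\le1/2$. In contrast with the Dyson gas, the particles are not ordered and convexity along optimal transport is not available.
We first prove a comparison principle for three potentials. We deduce that two compactly supported probability measures can be coupled so that the energy satisfies the convexity inequality at any prescribed interpolation time. This gives the Brunn--Minkowski inequality for the associated capacity of arbitrary non empty compact sets.
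Finally, for every uniformly convex $C^1$ confinement, we obtain Talagrand's inequality and, for bounded densities with natural moment and Sobolev conditions, the logarithmic Sobolev inequality, both with optimal constants. For $s\le1/2$ this answers a question of Carrillo, Huang, Santos and V\'azquez. The range $1/2<s<1$ is left open.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}
In this paper we are interested in the convexity properties of Dyson's gas \cite{dyson1962} when its particles are no longer confined to a line or to a circle. In dimension one the theory rests on the order of the particles. The order gives the comparison principles of Bertucci, Debbah, Lasry and Lions \cite{BDLL} on the line and, after a periodization, those of Bertucci and Pesce \cite{BP} on the circle, where the long time behaviour is studied through the dissipation of the free entropy (see also \cite{Pesce}). The order also makes the energy convex along optimal transport in the sense of McCann \cite{McCann}. This convexity explains the free Talagrand, logarithmic Sobolev and Brunn--Minkowski inequalities \cite{BV,Biane,Ledoux,LP}; see \cite{Popescu} for the circle and \cite{CHSV} for Riesz kernels on the line. In dimension $d\ge2$ the Hessian of the kernel has $d-1$ negative eigenvalues and this argument breaks down. We show that its conclusions survive. \emph{All our results concern the kernel $g$ of $(-\Delta)^{-s}$ in $\R^d$, with $d\ge2$ and with $s=1$ or $0<s\le1/2$.} We write $U^\mu=g*\mu$ for the potential of $\mu$ and $\cI(\mu)=\frac12\int U^\mu d\mu$ for its energy.

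We start with a comparison principle which needs no order (Theorem \ref{thm:comparison}). Given $\theta\in(0,1)$ and three compactly supported probability measures $\nu_0,\nu_1,\nu$ with continuous potentials, there are points $x_i\in\supp\nu_i$ such that
\[
U^\nu((1-\theta)x_0+\theta x_1)\le(1-\theta)U^{\nu_0}(x_0)+\theta U^{\nu_1}(x_1).
\]
As in the comparison principle of \cite{BP} and in Korevaar's concavity maximum principle \cite{Korevaar}, we double the variables. The new point is that we look at a mountain pass of the doubled function rather than at a maximum. The Hessian at a mountain pass has at most one unstable direction, a classical idea of critical point theory \cite{Hofer}, whereas the equation satisfied by the potentials forces two such directions. For $s\le1/2$ we work in the extension of Caffarelli and Silvestre \cite{CS}.

Next we apply this principle to equilibrium measures and integrate with respect to their mass, a device which goes back to Buyarov and Rakhmanov \cite{BR}. This leads to our main result (Theorem \ref{thm:main}). For compactly supported probability measures $\mu_0,\mu_1$ and $\theta\in(0,1)$, there is a coupling $(\xi_0,\xi_1)$ of $\mu_0$ and $\mu_1$, in general not the optimal one, such that
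\[
\cI\big(\mathrm{Law}((1-\theta)\xi_0+\theta\xi_1)\big)\le(1-\theta)\cI(\mu_0)+\theta\,\cI(\mu_1).
\]
The Brunn--Minkowski inequality for the capacity of arbitrary non empty compact sets follows (Corollary \ref{cor:BM}). The earlier results that we know of assume more on the sets. They are due to Pommerenke \cite{Pommerenke} for the logarithmic capacity of connected sets, to Borell \cite{Borell} for the Newtonian capacity of convex bodies, and to Novaga and Ruffini \cite{NR} for convex bodies and $s=1/2$.

Finally we add a $C^1$ confinement $V$ such that $V-\lambda|x|^2/2$ is convex, with $\lambda>0$. Let $\cE=\cI+\int V$ and let $\mu_V$ be its minimizer. We prove in Theorem \ref{thm:LSI} that
\[
\frac\lambda2W_2(\mu,\mu_V)^2\le\cE(\mu)-\cE(\mu_V)\le\frac1{2\lambda}\int|\nabla(U^\mu+V)|^2d\mu .
\]
The first inequality holds for every $\mu$ with a second moment. The second one holds for bounded densities in $H^{\max(1-2s,0)}$ which integrate $|\nabla V|^2$. Both constants are optimal. In the Coulomb case, a transport inequality with $W_1$ in place of $W_2$ is due to Chafa\"i, Hardy and Ma\"ida \cite{CHM}, who do not need $V$ to be convex. For quadratic $V$ and $0<s<1$, the second inequality is stated as an open problem in dimension $d\ge2$ by Carrillo, Huang, Santos and V\'azquez \cite[Section 2.1]{CHSV}, who also ask about convergence to equilibrium for general $V$. We obtain the decay of the energy at the rate $2\lambda$ along bounded solutions with the same regularity. For the earlier study of these flows we refer to \cite{CV} when $s<1$ and to \cite{BLL,ST} when $s=1$. We end with an inequality for the Coulomb gas on the torus whose constant does not depend on the minimum of the density.

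Our method does not cover $1/2<s<1$, and we make no claim in that range. Remark \ref{rem:gap} indicates where the restriction is used.

\section{The model: from the Dyson gas to Coulomb and Riesz gases}

\subsection{The model}
Throughout the paper we assume that
\begin{equation}\label{H}
d\ge2\qquad\text{and}\qquad s=1\ \text{ or }\ 0<s\le\tfrac12 .
\end{equation}
We set $\sigma=d-2s\in[0,d)$ and, for $r>0$,
\[
g(r)=\frac{r^{-\sigma}}\sigma\ \text{ if }\sigma>0,\qquad g(r)=-\ln r\ \text{ if }\sigma=0 .
\]
The function $g$ is convex and decreasing. We write $g(x)=g(|x|)$, which is a positive multiple of the kernel of $(-\Delta)^{-s}$. The density of a gas with interaction $g$ and confinement $V$ evolves according to
\begin{equation}\label{flow}
\partial_t\rho=\dive\big(\rho\,\nabla(g*\rho+V)\big)\quad\text{in }(0,\infty)\times\R^d .
\end{equation}
On the line, with the logarithmic kernel, this is the Dyson equation. Under \eqref{H}, the case $\sigma=0$ is the logarithmic gas in the plane, and the case $s\le1/2$ is the porous medium equation with fractional pressure \cite{CV}.

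\subsection{Notation and equilibrium measures}
We denote by $\cP(K)$ the set of probability measures on $K$, and by $\cP_c$ (resp. $\cP_2$) the set of probability measures on $\R^d$ with compact support (resp. with a finite second moment). For $\mu\in\cP_2$ we set
\[
U^\mu=g*\mu,\qquad \cI(\mu)=\frac12\iint g(x-x')\,\mu(dx)\mu(dx')\in(-\infty,+\infty].
\]
When $\theta\in(0,1)$ is fixed and $x_0,x_1$ are two vectors or numbers, $x_\theta$ stands for $(1-\theta)x_0+\theta x_1$.

We use the following classical facts \cite{Landkof,Serfaty}. For $K$ compact, $\cI$ is convex, lower semi continuous and bounded from below on $\cP(K)$. If $\mu,\nu\in\cP_c$ have finite energy, then
\begin{equation}\label{tangent}
\cI(\nu)\ge\cI(\mu)+\int U^\mu\,d(\nu-\mu).
\end{equation}
If $\mu\in\cP_c$ and the restriction of $U^\mu$ to $\supp\mu$ is finite and continuous, then $U^\mu$ is continuous on $\R^d$ (the continuity principle).

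\begin{lemma}\label{lem:frostman}
Let $K\subset\R^d$ be a closed ball and $V\in C(K)$. Then $\cI+\int V$ has a minimizer $\nu$ in $\cP(K)$. Its potential is continuous on $\R^d$, and there is $\ell\in\R$ such that $U^\nu+V\ge\ell$ on $K$, with equality on $\supp\nu$.
\end{lemma}
\begin{proof}
Frostman's theorem gives $\nu$ and $\ell$ such that $U^\nu+V\le\ell$ on $\supp\nu$ and $U^\nu+V\ge\ell$ quasi everywhere, hence almost everywhere, on $K$. Let $x\in K$ with $U^\nu(x)<\infty$. For $z\in K$ and $r\le1$, the mean of $g(\cdot-z)$ over $K\cap B(x,r)$ is bounded in absolute value by $C(1+|g(x-z)|)$. To see this, distinguish $|x-z|\ge2r$ from $|x-z|<2r$ and use $|K\cap B(x,r)|\ge cr^d$. By dominated convergence, the mean of $U^\nu$ over this set tends to $U^\nu(x)$ as $r\to0$. Hence $U^\nu+V\ge\ell$ everywhere on $K$. So $U^\nu=\ell-V$ on $\supp\nu$, and the continuity principle applies.
\end{proof}

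\subsection{Formulas}\label{se:formulas}
We view potentials as solutions of a local equation in a space $\R^n\supset\R^d$.
\begin{itemize}
\item If $s=1$, we set $n=d$, $a=0$ and $L=\Delta$.
\item If $s\le1/2$, we set $n=d+1$ and write $X=(x,y)\in\R^d\times\R$. We identify $\R^d$ with $\{y=0\}$ and, following \cite{CS}, we set $a=1-2s\ge0$ and $L=\Delta+\frac ay\partial_y$. On smooth functions which are even in $y$, $L$ extends continuously to $y=0$.
\end{itemize}
In both cases $L$ acts on functions of $r=|X-z|$, with $z\in\R^d$, as $\partial_r^2+\frac{\sigma+1}r\partial_r$. Let $g_\varepsilon(r)=g(\sqrt{r^2+\varepsilon^2})$ and $\sigma'>\sigma$. Then
\begin{equation}\label{signs}
Lg=0,\qquad Lr^{-\sigma'}=\sigma'(\sigma'-\sigma)r^{-\sigma'-2}>0,\qquad Lg_\varepsilon=-\frac{(\sigma+2)\varepsilon^2}{(r^2+\varepsilon^2)^{\sigma/2+2}}<0,
\end{equation}
where the first two formulas hold for $r>0$ and the last one for $r\ge0$.

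For $\mu\in\cP_c$, the formula $U^\mu(X)=\int g(|X-z|)\mu(dz)$ extends the potential to $\R^n$. If $U^\mu$ is continuous on $\R^d$, Dini's theorem shows that $g_\varepsilon*\mu\to U^\mu$ locally uniformly on $\R^d$. The extension is then continuous on $\R^n$. It is even uniformly continuous, since its gradient is bounded outside a compact set.

Let $w$ be a non zero positive superposition of the kernels in \eqref{signs}, centered at points of a compact subset of $\R^d$. If $s\le1/2$, then away from the singularities $w$ is even in $y$ and $\partial_yw=-y\,q_w$, where $q_w$ is smooth and positive. If $s=1$ we set $q_w=0$. In both cases
\begin{equation}\label{laplacian}
\Delta w=Lw+a\,q_w .
\end{equation}

\section{A comparison principle for three potentials}
The goal of this section is to prove the following result.

\begin{theorem}[Comparison principle]\label{thm:comparison}
Assume \eqref{H}. Let $\theta\in(0,1)$ and let $\nu_0,\nu_1,\nu\in\cP_c$ have finite continuous potentials. Then there exist $x_0\in\supp\nu_0$ and $x_1\in\supp\nu_1$ such that
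\[
U^\nu(x_\theta)\le(1-\theta)U^{\nu_0}(x_0)+\theta U^{\nu_1}(x_1).
\]
\end{theorem}

\subsection{A lemma on block matrices}
A symmetric matrix with a positive trace has a positive eigenvalue, and this is what the usual maximum principle relies on. We need a version of this fact which produces two positive eigenvalues.

\begin{lemma}\label{lem:matrix}
Let $H=(H_{ij})_{i,j\in\{0,1\}}$ be a real symmetric matrix of size $2n$ whose four $n\times n$ blocks are symmetric. If the $2\times2$ matrix $T=(\tr H_{ij})$ is positive definite, then $H$ has at least two positive eigenvalues, counted with multiplicity.
\end{lemma}
\begin{proof}
Otherwise there is $v=(v_0,v_1)\in\R^{2n}$ such that $N=vv^\top-H$ is positive semi definite. A congruence by $G\otimes I_n$, with $G\in GL_2(\R)$, preserves the symmetry of the blocks. It acts by congruence on $T$ and on the Gram matrix $(v_i\cdot v_j)$. So we may assume that $T=I_2$ and $v_0\cdot v_1=0$. Then
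\[
0\le\tr N_{ii}=|v_i|^2-1,
\]
and the vectors $e_i=v_i/|v_i|$ are well defined and orthonormal. Since $H_{01}$ is symmetric, two applications of the Cauchy--Schwarz inequality give
\begin{align*}
|v_0||v_1|&=e_0^\top N_{01}e_1-e_1^\top N_{01}e_0\\
&\le(e_0^\top N_{00}e_0)^{1/2}(e_1^\top N_{11}e_1)^{1/2}+(e_1^\top N_{00}e_1)^{1/2}(e_0^\top N_{11}e_0)^{1/2}\\
&\le(\tr N_{00})^{1/2}(\tr N_{11})^{1/2}<|v_0||v_1|,
\end{align*}
which is absurd.
\end{proof}

\subsection{Proof of the comparison principle}
We argue by contradiction. We introduce a doubled function $\Psi(X_0,X_1)$ and the highest level at which one can travel from the region where $X_0$ is near $\supp\nu_0$ to the region where $X_1$ is near $\supp\nu_1$. We then show that these regions are still disconnected at that level.

\subsubsection{Set up}
Suppose that the conclusion of Theorem \ref{thm:comparison} fails. By compactness, there are $\delta>0$ and compact neighbourhoods $F_i$ of $\supp\nu_i$ in $\R^d$ such that
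\[
(1-\theta)U^{\nu_0}(x_0)+\theta U^{\nu_1}(x_1)-U^\nu(x_\theta)\le-2\delta\quad\text{on }F_0\times F_1 .
\]
Let $R$ be such that $F_0$, $F_1$ and $\supp\nu$ lie in $B(0,R)$, and fix $\sigma'\in(\sigma,d)$. For $\varepsilon\in(0,1)$ and $X\in\R^n$, we set
\[
u_i(X)=U^{\nu_i}(X)+\varepsilon\int_{F_i}|X-z|^{-\sigma'}dz,\qquad u(X)=(1-\varepsilon)\int g_\varepsilon(|X-z|)\,\nu(dz),
\]
where $dz$ is the Lebesgue measure of $\R^d$. The function $u$ is smooth on $\R^n$. The function $u_i$ is uniformly continuous on $\R^n$ and smooth outside $F_i$. We write $q_i=q_{u_i}$ and $q=q_u$. By \eqref{signs} and \eqref{laplacian},
\begin{equation}\label{subsuper}
\Delta u_i>aq_i\ge0\ \text{ in }\R^n\setminus F_i,\qquad\Delta u<aq\ \text{ in }\R^n .
\end{equation}
For $(X_0,X_1)\in\R^{2n}$ we define
\[
\Phi(X_0,X_1)=(1-\theta)u_0(X_0)+\theta u_1(X_1),\qquad\Psi(X_0,X_1)=\Phi(X_0,X_1)-u(X_\theta),
\]
and we introduce the closed sets $A=F_0\times\R^n$ and $B=\R^n\times F_1$.

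We choose $r_*>R$ such that $g(r_*+3R)-g(r_*-R)>-\delta/2$. Then we fix $\varepsilon$ so small that
\begin{equation}\label{choice}
\varepsilon|g(r_*-R)|<\delta/2\qquad\text{and}\qquad\Psi\le-\delta\ \text{ on }A\cap B=F_0\times F_1 .
\end{equation}

\subsubsection{The mountain pass level}
For $Z\in\R^n$, we call the affine space $\Pi_Z=\{(X_0,X_1):X_\theta=Z\}$ the fiber of $Z$. Let
\[
c(Z)=\sup_\gamma\,\min_\gamma\Phi ,
\]
where $\gamma:[0,1]\to\Pi_Z$ ranges over the continuous paths, possibly constant, with $\gamma(0)\in A$ and $\gamma(1)\in B$.

Given such a path and $z\in\R^n$, the path $\tau\mapsto\gamma(\tau)+\big(\frac{\tau z}{1-\theta},\frac{(1-\tau)z}\theta\big)$ joins $A$ to $B$ in $\Pi_{Z+z}$. Since $\Phi$ is uniformly continuous and bounded from above, $c$ is finite and continuous.

Apply this construction to a constant path $(x_0,x_1)\in F_0\times F_1$, with $z=Z-x_\theta$. Along the resulting path we have $(1-\theta)|X_0|+\theta|X_1|\le|Z|+2R$. As $u_i(X)\ge g(|X|+R)$ and $g$ is convex and decreasing, we get
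\begin{equation}\label{lower}
c(Z)\ge g(|Z|+3R).
\end{equation}
Conversely, let $|Z|>R$. Along any admissible path, $|X_0|-|X_1|$ is negative at the start and positive at the end. At a point where it vanishes, $|X_0|=|X_1|\ge|Z|$. Hence
\[
c(Z)\le g(|Z|-R)+C(|Z|-R)^{-\sigma'} .
\]
These two bounds show that
\[
c(Z)-u(Z)=\varepsilon g(|Z|)+o(|Z|^{-\sigma})\quad\text{as }|Z|\to\infty .
\]
If $\sigma>0$, then $c-u$ is positive for large $|Z|$ and tends to $0$. If $\sigma=0$, it tends to $-\infty$. In both cases $c-u$ attains its maximum $M$ at some point $\bar Z$, and $M>0$ if $\sigma>0$.

Taking $|Z|=r_*$ in \eqref{lower} and using \eqref{choice}, we find $M>-\delta$. Therefore
\begin{equation}\label{AB}
\Psi<M\quad\text{on }A\cap B .
\end{equation}
At infinity in a given fiber $\Pi_Z$, the function $\Psi$ tends to $-u(Z)<0$ if $\sigma>0$, and to $-\infty$ if $\sigma=0$. So, for $\eta>0$ small enough,
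\begin{equation}\label{compact}
\{\Psi\ge M-\eta\}\cap\Pi_Z\ \text{ is compact.}
\end{equation}

\subsubsection{Splitting of the superlevel set}
Let $\cO=\{\Psi>M\}\subset\R^{2n}$, and let $\Omega$ be a connected component of $\cO\cap\Pi_Z$. It is open in $\Pi_Z$, it is bounded by \eqref{compact}, and $\Psi=M$ on its relative boundary. By \eqref{subsuper}, the restriction of $\Psi$ to $\Pi_Z$ is strictly subharmonic outside $A\cup B$. So its maximum over $\Omega$ is attained in $A\cup B$. Moreover $\Omega$ cannot meet both $A$ and $B$, since a path in $\Omega$ would then give $c(Z)-u(Z)>M$.

Thus $\cO$ is the disjoint union of the set $\cO_A$ of points which can be joined to $A$ by a path of $\cO$ inside their fiber, and of the set $\cO_B$ defined likewise.

These two sets are open in $\R^{2n}$. Indeed, let $P\in\cO_A\cap\Pi_Z$ be joined to $A$ by $\gamma$, and let $P'\in\Pi_{Z+z}$ be close to $P$. The translated path $\gamma+(0,z/\theta)$ lies in $\cO\cap\Pi_{Z+z}$ and still ends in $A$. Its starting point is joined to $P'$ by a short segment of $\cO\cap\Pi_{Z+z}$, so $P'\in\cO_A$. The case of $\cO_B$ is symmetric. Consequently,
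\begin{equation}\label{split}
\text{every connected subset of $\cO$ is contained in $\cO_A$ or in $\cO_B$.}
\end{equation}

\subsubsection{Critical points of $\Psi$}
\begin{lemma}\label{lem:critical}
Let $P=(X_0,X_1)\in\R^{2n}$.
\begin{enumerate}
\item If $P\notin A\cup B$ and $\nabla\Psi(P)=0$, then $D^2\Psi(P)$ has at least two positive eigenvalues.
\item If $P\in A\setminus B$ and $\nabla_{X_1}\Psi(P)=0$, then $D^2_{X_1}\Psi(P)$ has a positive eigenvalue. The symmetric statement holds in $B\setminus A$.
\end{enumerate}
\end{lemma}
\begin{proof}
We evaluate $u_i,q_i$ at $X_i$, and $u,q$ at $X_\theta$. If $s\le1/2$, we denote by $y_i$ the last coordinate of $X_i$.

(1) The Hessian $H=D^2\Psi(P)$ is the quadratic form
\[
H[\zeta_0,\zeta_1]=(1-\theta)\,\zeta_0^\top D^2u_0\,\zeta_0+\theta\,\zeta_1^\top D^2u_1\,\zeta_1-\zeta_\theta^\top D^2u\,\zeta_\theta ,
\]
and its four blocks are symmetric. By \eqref{subsuper}, its matrix of traces satisfies, for $\alpha=(\alpha_0,\alpha_1)\ne0$,
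\begin{equation}\label{TY}
T[\alpha]=(1-\theta)\alpha_0^2\Delta u_0+\theta\alpha_1^2\Delta u_1-\alpha_\theta^2\Delta u>aY[\alpha],
\end{equation}
where
\[
Y[\alpha]=(1-\theta)q_0\alpha_0^2+\theta q_1\alpha_1^2-q\alpha_\theta^2 .
\]
If $Y\ge0$, we conclude by Lemma \ref{lem:matrix}. This settles the case $s=1$, where $Y=0$.

Let $s\le1/2$. Since $\nabla\Psi(P)=0$, we have $y_0q_0=y_1q_1=y_\theta q$. If this common value is not zero, then $1/q=(1-\theta)/q_0+\theta/q_1$, and the Cauchy--Schwarz inequality gives $Y\ge0$.

It remains to treat the case where $y_0=y_1=0$ and $Y$ takes a negative value. By evenness, $H$ is then the direct sum of a form $H'$ in the variables $(x_0,x_1)$ and of the form $-Y$ in the variables $(y_0,y_1)$. The latter has a positive eigenvalue, and it has two if $Y$ is negative definite. Otherwise there is $\alpha\ne0$ with $Y[\alpha]\ge0$. Denoting by $(e_j)$ the canonical basis of $\R^d$, we get from \eqref{TY}
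\[
\sum_{j=1}^dH'[\alpha_0e_j,\alpha_1e_j]=T[\alpha]+Y[\alpha]>0 .
\]
So $H'$ provides the second positive eigenvalue.

(2) By \eqref{subsuper}, $\Delta_{X_1}\Psi>a\theta(q_1-\theta q)$. This gives the result if $q_1\ge\theta q$, and in particular if $s=1$. Suppose that $q_1<\theta q$. Since $X_0\in F_0$, we have $y_0=0$, and the relation $\partial_{y_1}\Psi=0$ reads $y_1(q_1-\theta q)=0$. Hence $y_1=0$ and $\partial_{y_1}^2\Psi=\theta(\theta q-q_1)>0$.
\end{proof}

\subsubsection{Conclusion of the proof}
We claim that a point $P$ with $\Psi(P)\ge M$ belongs to exactly one of the closures $\overline{\cO_A}$ and $\overline{\cO_B}$, namely the first if $P\in A$ and the second if $P\in B$. This is clear if $\Psi(P)>M$.

Let $\Psi(P)=M$. By \eqref{AB}, exactly one of the following cases occurs, and we set
\[
E=\R^{2n}\ \text{ if }P\notin A\cup B,\qquad E=\{0\}\times\R^n\ \text{ if }P\in A,\qquad E=\R^n\times\{0\}\ \text{ if }P\in B .
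\]
The first and second derivatives of $\Psi$ in the directions of $E$ exist and are continuous in a neighbourhood of $P$ in $\R^{2n}$.

We now select a set $S$ of unit vectors of $E$. If $\partial_e\Psi(P)>0$ for some unit vector $e\in E$, we take $S=\{e\}$. Otherwise Lemma \ref{lem:critical} provides a subspace of $E$ on which the second derivative of $\Psi$ at $P$ is positive definite. It has dimension two in the first case and one in the two others, and we take for $S$ its unit sphere. For $h>0$ small enough, the following properties hold.
\begin{enumerate}
\item[(a)] For $e\in S$ and $0<r\le h$, we have $P+re\in\cO$.
\item[(b)] For every $P'\in\R^{2n}$ close to $P$, there is $e\in S$ such that $r\mapsto\Psi(P'+re)$ is non decreasing on $[0,h]$.
\end{enumerate}
When $S$ is a sphere, (b) follows by choosing $e$ with $\partial_e\Psi(P')\ge0$ and using the convexity of $\Psi$ in this direction.

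The compact set $P+hS\subset\cO$ is connected in the first case, contained in $A$ in the second and contained in $B$ in the third. By \eqref{split}, it lies in one of the two open sets $\cO_A$, $\cO_B$. We call this set $\cO'$; it is $\cO_A$ if $P\in A$ and $\cO_B$ if $P\in B$. By (a) and \eqref{split}, $P\in\overline{\cO'}$. If $P'\in\cO$ is close to $P$, the segment given by (b) stays in $\cO$ and ends in $\cO'$, so that $P'\in\cO'$. Hence $P$ is not in the closure of the other set, and the claim is proved.

Finally, take paths $\gamma_k$ from $A$ to $B$ in $\Pi_{\bar Z}$ such that $\min_{\gamma_k}\Psi\to c(\bar Z)-u(\bar Z)=M$. By \eqref{compact}, a subsequence of their images converges for the Hausdorff distance. The limit is a compact connected subset of $\{\Psi\ge M\}$ which meets $A$ and $B$. By the claim, it is covered by the disjoint closed sets $\overline{\cO_A}$ and $\overline{\cO_B}$, and it meets both. This contradiction proves Theorem \ref{thm:comparison}. \qed

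\begin{remark}\label{rem:gap}
For $1/2<s<1$ the extension still exists, but $a<0$. Then \eqref{TY} and $Y\ge0$ no longer imply that $T$ is positive definite. We do not know whether Theorem \ref{thm:comparison} holds in this range.
\end{remark}

\section{Convexity of the energy}

\subsection{A Pr\'ekopa--Leindler inequality}
Let $K\subset\R^d$ be a closed ball. For $V\in C(K)$, we set
\[
\cG(V)=\min_{\nu\in\cP(K)}\Big\{\cI(\nu)+\int V\,d\nu\Big\}.
\]
For the logarithmic energy on the line, the next statement is Ledoux's free Brunn--Minkowski inequality \cite{Ledoux}.

\begin{proposition}\label{prop:PL}
Assume \eqref{H}. Let $\theta\in(0,1)$ and let $V_0,V_1,V\in C(K)$ satisfy
\begin{equation}\label{PLhyp}
V(x_\theta)\le(1-\theta)V_0(x_0)+\theta V_1(x_1)\quad\text{for all }x_0,x_1\in K .
\end{equation}
Then $\cG(V)\le(1-\theta)\cG(V_0)+\theta\,\cG(V_1)$.
\end{proposition}
\begin{proof}
For $m>0$, consider the minimal energy at mass $m$,
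\[
e_V(m)=\min_{\nu\in\cP(K)}\Big\{m^2\cI(\nu)+m\int V\,d\nu\Big\}.
\]
Lemma \ref{lem:frostman}, applied to $V/m$, gives a minimizer $\nu$ with a continuous potential and a constant $\ell_V(m)$ such that
\[
mU^\nu+V\ge\ell_V(m)\ \text{ on }K,\qquad mU^\nu+V=\ell_V(m)\ \text{ on }\supp\nu .
\]
In particular $\ell_V(m)=2m\cI(\nu)+\int Vd\nu$.

The function $e_V(m)/m$ is concave and bounded near $0$. So $e_V$ is locally Lipschitz on $(0,\infty)$ and tends to $0$ at $0$. The polynomial $m'\mapsto m'^2\cI(\nu)+m'\int Vd\nu$ touches $e_V$ from above at $m$. Hence $e_V'(m)=\ell_V(m)$ whenever $e_V$ is differentiable at $m$.

Let $\nu_0$ and $\nu_1$ be the minimizers associated with $V_0$ and $V_1$ for the same mass $m$. Let $x_0,x_1$ be given by Theorem \ref{thm:comparison}. Using \eqref{PLhyp}, we get
\begin{align*}
\ell_V(m)&\le(mU^\nu+V)(x_\theta)\\
&\le(1-\theta)(mU^{\nu_0}+V_0)(x_0)+\theta(mU^{\nu_1}+V_1)(x_1)=(1-\theta)\ell_{V_0}(m)+\theta\ell_{V_1}(m).
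\end{align*}
Thus $e_V-(1-\theta)e_{V_0}-\theta e_{V_1}$ is non increasing. As it tends to $0$ at $0$, it is non positive at $m=1$.
\end{proof}

\subsection{Construction of the coupling}
\begin{theorem}[Convexity along a suitable coupling]\label{thm:main}
Assume \eqref{H}. For all $\mu_0,\mu_1\in\cP_c$ and $\theta\in(0,1)$, there is a pair of random variables $(\xi_0,\xi_1)$ with marginal laws $\mu_0$ and $\mu_1$ such that
\[
\cI(\mathrm{Law}(\xi_\theta))\le(1-\theta)\cI(\mu_0)+\theta\,\cI(\mu_1).
\]
The law of the pair may depend on $\theta$.
\end{theorem}
\begin{proof}
Let $J$ be the right hand side, which we may suppose finite. Let $K$ be a closed ball containing the two supports. The laws of $\xi_\theta$, over all couplings, form a convex compact subset $\mathcal C$ of $\cP(K)$. Since $\cI$ is convex and lower semi continuous, $\cI(\mu)=\sup_{V\in C(K)}\{\cG(V)-\int Vd\mu\}$. Since $\cG$ is concave and continuous, the minimax theorem \cite{Sion} gives
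\begin{equation}\label{minimax}
\min_{\mu\in\mathcal C}\cI(\mu)=\sup_{V\in C(K)}\Big\{\cG(V)-\max_{\mu\in\mathcal C}\int V\,d\mu\Big\}.
\end{equation}
Fix $V$. If $V_0,V_1\in C(K)$ satisfy \eqref{PLhyp}, then Proposition \ref{prop:PL} and the definition of $\cG(V_i)$ yield
\[
\cG(V)\le J+(1-\theta)\int V_0\,d\mu_0+\theta\int V_1\,d\mu_1 .
\]
By Kantorovich duality \cite{Villani}, the infimum of the right hand side over such pairs is $J+\max_{\mu\in\mathcal C}\int Vd\mu$. So the quantity \eqref{minimax} is at most $J$.
\end{proof}

\begin{remark}
The optimal coupling for $W_2$ does not work in general. Take $s=1$. Let $\mu_0$ be uniform on the two balls of radius $1/10$ centered at $\pm(e_1+e_2/10)$, and define $\mu_1$ likewise with centers $\pm(e_1-e_2/10)$. The optimal transport translates each ball along $e_2$. At $\theta=1/2$ the two balls are closer than at the endpoints, so the energy is strictly larger by Newton's theorem.
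\end{remark}

\subsection{The Brunn--Minkowski inequality for the capacity}
For $\mu\in\cP_2$, we define $r(\mu)\ge0$ by $g(r(\mu))=2\cI(\mu)$, with $g(0)=+\infty$. This quantity is homogeneous of degree one under dilations. For a non empty compact set $K$, let $r(K)=\sup_{\mu\in\cP(K)}r(\mu)$. If $\sigma=0$, then $r(K)$ is the logarithmic capacity of $K$. If $\sigma>0$, then $r(K)^\sigma$ is its Newtonian or Riesz capacity.

\begin{corollary}\label{cor:BM}
Assume \eqref{H}. For all non empty compact sets $K_0,K_1\subset\R^d$,
\[
r(K_0+K_1)\ge r(K_0)+r(K_1).
\]
\end{corollary}
\begin{proof}
The sum contains a translate of each set, so we may suppose that $r(K_0)$ and $r(K_1)$ are positive. Take $\mu_i\in\cP(K_i)$ with $r_i=r(\mu_i)>0$. We apply Theorem \ref{thm:main} to the images of $\mu_i$ by $x\mapsto x/r_i$, which both have energy $g(1)/2$, with $\theta=r_1/(r_0+r_1)$. We obtain a probability measure $\mu$ on $(K_0+K_1)/(r_0+r_1)$ such that $r(\mu)\ge1$. Hence $r(K_0+K_1)\ge r_0+r_1$.
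\end{proof}

\section{Properties of the confined gas}
In this section we assume that, for some $\lambda>0$,
\begin{equation}\label{HV}
V\in C^1(\R^d)\quad\text{and}\quad V-\frac\lambda2|x|^2\ \text{ is convex.}
\end{equation}
We set $\cE(\mu)=\cI(\mu)+\int Vd\mu$. It is classical that $\cE$ has a unique minimizer $\mu_V$, which has compact support \cite{Serfaty}.

\subsection{Transport and logarithmic Sobolev inequalities}
Let $\kappa=\max(1-2s,0)$.

\begin{definition}
A probability density $\rho$ is admissible if $\rho\in L^\infty\cap H^\kappa(\R^d)$ and $\int|\nabla V|^2\rho<\infty$.
\end{definition}

By \eqref{HV}, an admissible density integrates $|x|^2$ and $|V|$. The map $\rho\mapsto\nabla U^\rho$ is the Fourier multiplier of symbol $c\,i\xi|\xi|^{-2s}$. Separating low and high frequencies, we see that
\begin{equation}\label{multiplier}
\rho\mapsto\nabla U^\rho\ \text{ is continuous from $L^1\cap H^\kappa$ to }L^\infty+L^2 .
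\end{equation}
The Sobolev condition only serves to define this field. It follows from boundedness if $s\in\{1/2,1\}$.

\begin{theorem}[Transport and logarithmic Sobolev inequalities]\label{thm:LSI}
Assume \eqref{H} and \eqref{HV}. For every $\mu\in\cP_2$,
\begin{equation}\label{T2}
\frac\lambda2W_2(\mu,\mu_V)^2\le\cE(\mu)-\cE(\mu_V),
\end{equation}
and for every admissible density $\rho$,
\begin{equation}\label{LSI}
\cE(\rho)-\cE(\mu_V)\le\frac1{2\lambda}\int|\nabla(U^\rho+V)|^2\rho\,dx .
\end{equation}
If $V=\lambda|x|^2/2$, every translate of $\mu_V$ gives equality in both.
\end{theorem}

Once Theorem \ref{thm:main} is known, the argument follows a familiar pattern \cite{BL,OV,LP}.

\begin{proof}
Let $\mu_0,\mu_1\in\cP_c$ and $\theta\in(0,1)$. By \eqref{HV}, the coupling of Theorem \ref{thm:main} satisfies
\begin{equation}\label{lambdaconvex}
\cE(\mathrm{Law}(\xi_\theta))\le(1-\theta)\cE(\mu_0)+\theta\cE(\mu_1)-\frac\lambda2\theta(1-\theta)\,\E|\xi_1-\xi_0|^2 .
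\end{equation}

First take $\mu_0=\mu_V$ and $\mu_1=\mu\in\cP_c$. The left hand side is at least $\cE(\mu_V)$, and $\E|\xi_1-\xi_0|^2\ge W_2(\mu,\mu_V)^2$. Dividing by $\theta$ and letting $\theta\to0$ gives \eqref{T2}. For a general $\mu\in\cP_2$ with $\cE(\mu)<\infty$, we condition $\mu$ on large balls and use dominated convergence.

Next let $\mu_0=\rho$ be a smooth compactly supported density, and let $\mu_1=\mu_V$. The function $f=U^\rho+V$ is $C^1$. By \eqref{tangent}, the left hand side of \eqref{lambdaconvex} is at least $\cE(\rho)+\E[f(\xi_\theta)-f(\xi_0)]$. As $\xi_0$ and $\xi_1$ stay in a fixed compact set, we obtain, when $\theta\to0$,
\begin{align*}
\cE(\rho)-\cE(\mu_V)&\le\E\Big[\nabla f(\xi_0)\cdot(\xi_0-\xi_1)-\frac\lambda2(1-\theta)|\xi_1-\xi_0|^2\Big]+o(1)\\
&\le\frac1{2\lambda(1-\theta)}\int|\nabla f|^2\rho\,dx+o(1).
\end{align*}
This proves \eqref{LSI} for such densities.

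If $\rho$ is only admissible, a smooth cut-off followed by a mollification gives smooth compactly supported densities $\rho_k$. They are uniformly bounded, and they converge to $\rho$ in $H^\kappa$ and in $L^1((1+|\nabla V|^2)dx)$. Then $\cE(\rho_k)\to\cE(\rho)$. By \eqref{multiplier}, $\sqrt{\rho_k}\,\nabla U^{\rho_k}\to\sqrt\rho\,\nabla U^\rho$ in $L^2$, and we also have $\sqrt{\rho_k}\,\nabla V\to\sqrt\rho\,\nabla V$ in $L^2$. So \eqref{LSI} passes to the limit.

Finally let $V=\lambda|x|^2/2$. Then $\mu_V$ is uniform on a centered ball if $s=1$, and it has a density $c(R^2-|x|^2)_+^{1-s}$ if $s<1$ (see \cite{CHSV}). This density is admissible, and $U^{\mu_V}+V$ is constant on its support. For its translate by a vector $h$, both sides of \eqref{T2} and of \eqref{LSI} are equal to $\lambda|h|^2/2$.
\end{proof}

\subsection{The scale invariant form}
Take $V=|x|^2/2$ and let $\rho_\infty$ be the density of $\mu_V$. We denote by $\cD(\rho)=\int|\nabla U^\rho|^2\rho\,dx$ the dissipation of the energy in the absence of confinement. For $s\le1/2$, the next result is inequality (2.9) of \cite{CHSV}, with the constant predicted there.

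\begin{corollary}\label{cor:product}
Assume \eqref{H}. Every probability density $\rho\in L^\infty\cap H^\kappa$ with a finite second moment satisfies
\[
\cD(\rho)\,r(\rho)^{2\sigma+2}\ge\cD(\rho_\infty)\,r(\rho_\infty)^{2\sigma+2}.
\]
\end{corollary}
\begin{proof}
For smooth compactly supported densities, symmetrizing the double integral gives $-\int x\cdot\nabla U^\rho\,\rho\,dx=\frac12r(\rho)^{-\sigma}$. This identity extends to $\rho$ by the approximation used above. We expand the square in \eqref{LSI}. The second moments cancel, and we get
\[
\cD(\rho)\ge g(r(\rho))+r(\rho)^{-\sigma}-2\cE(\rho_\infty),
\]
with equality for $\rho_\infty$. This is the result when $r(\rho)=r(\rho_\infty)$. The general case follows because $\cD\,r^{2\sigma+2}$ is invariant under dilations.
\end{proof}

\begin{remark}
For the logarithmic gas in $\C$, let $G_\rho(z)=\int\frac{\rho(z')}{z-z'}dz'$, where $dz'$ is the area measure. The inequality reads
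\[
\int|G_\rho|^2\rho\ \ge\ \frac12\exp\Big(-\frac12-2\iint\ln|z-z'|\,\rho(z)\rho(z')\,dz\,dz'\Big).
\]
It has an infinite dimensional family of extremals. Let $w,w'$ be independent and uniform in the unit disc. Let $f$ be holomorphic in the disc with $\sup|f'|<1$, and let $\rho$ be the density of $\bar w+f(w)$. Then
\[
G_\rho(\bar w+f(w))=\sum_{k\ge0}(-1)^k\,\E_{w'}\frac{(f(w)-f(w'))^k}{(\bar w-\bar w')^{k+1}}=w,
\]
since the terms with $k\ge1$ vanish by the formulas of Stokes and Cauchy. So the left hand side is $1/2$. If $f$ is replaced by $\tau f$, with $\tau\in[0,1]$, the derivative in $\tau$ of the double integral is $2\operatorname{Re}\E[wf(w)]=0$. This integral therefore keeps the value $-1/4$ that it has for the disc, and equality holds.
\end{remark}

\subsection{Quantitative convergence to the equilibrium}
\begin{proposition}\label{prop:flow}
Assume \eqref{H} and \eqref{HV}. Let $(\rho_t)_{t\ge0}$ be a narrowly continuous family of probability densities which solves \eqref{flow} in the sense of distributions, with $\int V\rho_0<\infty$. Suppose that, for every $T>0$,
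\[
\sup_{t\le T}\|\rho_t\|_\infty+\int_0^T\Big(\|\rho_t\|_{H^\kappa}^2+\int|\nabla V|^2\rho_t\,dx\Big)dt<\infty .
\]
Then, for all $t\ge0$,
\[
\frac\lambda2W_2(\rho_t,\mu_V)^2\le\cE(\rho_t)-\cE(\mu_V)\le e^{-2\lambda t}\big(\cE(\rho_0)-\cE(\mu_V)\big).
\]
\end{proposition}
\begin{proof}
By \eqref{multiplier}, the velocity $b=-\nabla(U^{\rho_t}+V)$ belongs to $L^2(\rho\,dx\,dt)$ on bounded time intervals. The superposition principle \cite[Theorem 8.2.1]{AGS} then gives a random absolutely continuous path $\xi_t$, of law $\rho_t$, such that $\dot\xi_t=b(t,\xi_t)$.

Let $\xi'$ be an independent copy of $\xi$, and let $\eta_k$ be even mollifiers. The kernel $g*\eta_k$ is smooth and has a bounded gradient. We apply the chain rule to $V(\xi_t)+\frac12(g*\eta_k)(\xi_t-\xi'_t)$ and take expectations. Since $\eta_k*\nabla U^{\rho_t}\to\nabla U^{\rho_t}$ in $L^2(\rho\,dx\,dt)$, we obtain in the limit
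\[
\cE(\rho_t)=\cE(\rho_0)-\int_0^t\!\!\int|b|^2\rho\,dx\,dt' .
\]
The density $\rho_t$ is admissible for almost every $t$. We conclude with \eqref{LSI}, Gr\"onwall's lemma and \eqref{T2}.
\end{proof}

\begin{remark}
For $s\le1/2$ and quadratic $V$, the proposition applies to the solutions built in \cite[Theorem 1.1 and Remark 1.2]{LMS} from bounded data with a second moment, once they are written in self-similar variables. The rate is attained by the translates of $\mu_V$.
\end{remark}

\subsection{The periodic case}
We finish with the Coulomb gas on $\T^d=\R^d/\Z^d$, whose equilibrium is the uniform measure, as for the Dyson gas on the circle. Let $p$ solve $-\Delta p=\rho-1$. The energy is $\frac12\int|\nabla p|^2$, and its dissipation along $\partial_t\rho=\dive(\rho\nabla p)$ is $\int|\nabla p|^2\rho$. These two quantities are easily compared when $\rho$ is bounded from below; see \cite{BoV,CCCF} for the convergence of this flow. No such bound is needed.

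\begin{corollary}
Let $d\ge2$ and let $\rho$ be a bounded probability density on $\T^d$. Then
\[
\int_{\T^d}|\nabla p|^2\,dx\le d\int_{\T^d}|\nabla p|^2\rho\,dx .
\]
\end{corollary}
\begin{proof}
By approximation we may suppose that $\rho$ is smooth and positive. We take $s=1$ and $V=|x|^2/2$, and we set $\omega=|\mathbb S^{d-1}|$. Then $-\Delta g=\omega\delta_0$, and $\rho_\infty$ is equal to $d/\omega$ on the unit ball $B_1$.

Let $\chi\in C_c^\infty(B_1)$ take values in $[0,1]$. We define
\[
h_\varepsilon(x)=d\,\varepsilon^2\chi(x)p(x/\varepsilon),\qquad\rho_\varepsilon=\rho_\infty-\omega^{-1}\Delta h_\varepsilon .
\]
On $B_1$ we have $\rho_\varepsilon=\frac d\omega\big(1-\chi+\chi\rho(\cdot/\varepsilon)+O(\varepsilon)\big)$, so $\rho_\varepsilon$ is admissible for small $\varepsilon$. Moreover $U^{\rho_\varepsilon}+V-h_\varepsilon$ is constant on $B_1$. Hence \eqref{LSI} reads
\[
\omega^{-1}\int|\nabla h_\varepsilon|^2\,dx\le\int|\nabla h_\varepsilon|^2\rho_\varepsilon\,dx .
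\]
We divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives
\[
\int_{B_1}\chi^2\int_{\T^d}|\nabla p|^2\le d\int_{B_1}\chi^2(1-\chi)\int_{\T^d}|\nabla p|^2+d\int_{B_1}\chi^3\int_{\T^d}|\nabla p|^2\rho .
\]
It remains to let $\chi$ increase to $1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli \& G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BLL} A. L. Bertozzi, T. Laurent \& F. L\'eger, Aggregation and spreading via the Newtonian potential: the dynamics of patch solutions, \emph{Math. Models Methods Appl. Sci.} \textbf{22} (2012).
\bibitem{BDLL} C. Bertucci, M. Debbah, J.-M. Lasry \& P.-L. Lions, A spectral dominance approach to large random matrices, \emph{J. Math. Pures Appl.} \textbf{164} (2022), 27--56.
\bibitem{BP} C. Bertucci \& V. Pesce, A new approach for the unitary Dyson Brownian motion through the theory of viscosity solutions, arXiv:2504.16551.
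\bibitem{Biane} P. Biane, Logarithmic Sobolev inequalities, matrix models and free entropy, \emph{Acta Math. Sin.} \textbf{19} (2003).
\bibitem{BV} P. Biane \& D. Voiculescu, A free probability analogue of the Wasserstein metric on the trace-state space, \emph{Geom. Funct. Anal.} \textbf{11} (2001).
\bibitem{BL} S. G. Bobkov \& M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, \emph{Geom. Funct. Anal.} \textbf{10} (2000).
\bibitem{Borell} C. Borell, Capacitary inequalities of the Brunn--Minkowski type, \emph{Math. Ann.} \textbf{263} (1983).
\bibitem{BoV} S. Boufad\`ene \& F.-X. Vialard, On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy, arXiv:2312.00800.
\bibitem{BR} V. S. Buyarov \& E. A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, \emph{Sb. Math.} \textbf{190} (1999).
\bibitem{CS} L. Caffarelli \& L. Silvestre, An extension problem related to the fractional Laplacian, \emph{Comm. Partial Differential Equations} \textbf{32} (2007).
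\bibitem{CV} L. Caffarelli \& J. L. V\'azquez, Asymptotic behaviour of a porous medium equation with fractional diffusion, \emph{Discrete Contin. Dyn. Syst.} \textbf{29} (2011).
\bibitem{CHSV} J. A. Carrillo, Y. Huang, M. C. Santos \& J. L. V\'azquez, Exponential convergence towards stationary states for the 1D porous medium equation with fractional pressure, \emph{J. Differential Equations} \textbf{258} (2015); arXiv:1407.4392.
\bibitem{CHM} D. Chafa\"i, A. Hardy \& M. Ma\"ida, Concentration for Coulomb gases and Coulomb transport inequalities, \emph{J. Funct. Anal.} \textbf{275} (2018).
\bibitem{CCCF} L. Chizat, M. Colombo, R. Colombo \& X. Fern\'andez-Real, Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies, arXiv:2603.01977.
\bibitem{dyson1962} F. J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix, \emph{J. Math. Phys.} \textbf{3} (1962).
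\bibitem{Hofer} H. Hofer, A geometric description of the neighbourhood of a critical point given by the mountain-pass theorem, \emph{J. London Math. Soc.} \textbf{31} (1985).
\bibitem{Korevaar} N. J. Korevaar, Convex solutions to nonlinear elliptic and parabolic boundary value problems, \emph{Indiana Univ. Math. J.} \textbf{32} (1983).
\bibitem{Landkof} N. S. Landkof, \emph{Foundations of modern potential theory}, Springer, 1972.
\bibitem{Ledoux} M. Ledoux, A (one-dimensional) free Brunn--Minkowski inequality, \emph{C. R. Math. Acad. Sci. Paris} \textbf{340} (2005).
\bibitem{LP} M. Ledoux \& I. Popescu, Mass transportation proofs of free functional inequalities, and free Poincar\'e inequalities, \emph{J. Funct. Anal.} \textbf{257} (2009).
\bibitem{LMS} S. Lisini, E. Mainini \& A. Segatti, A gradient flow approach to the porous medium equation with fractional pressure, \emph{Arch. Ration. Mech. Anal.} \textbf{227} (2018); arXiv:1606.06787.
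\bibitem{McCann} R. J. McCann, A convexity principle for interacting gases, \emph{Adv. Math.} \textbf{128} (1997).
\bibitem{NR} M. Novaga \& B. Ruffini, Brunn--Minkowski inequality for the 1-Riesz capacity and level set convexity for the 1/2-Laplacian, \emph{J. Convex Anal.} \textbf{22} (2015).
\bibitem{OV} F. Otto \& C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, \emph{J. Funct. Anal.} \textbf{173} (2000).
\bibitem{Pesce} V. Pesce, Regularity of solutions of the Dyson equation and applications, arXiv:2605.26968.
\bibitem{Pommerenke} Ch. Pommerenke, \"Uber die Kapazit\"at der Summe von Kontinuen, \emph{Math. Ann.} \textbf{139} (1959).
\bibitem{Popescu} I. Popescu, Free functional inequalities on the circle, arXiv:1511.05274.
\bibitem{Serfaty} S. Serfaty, Lectures on Coulomb and Riesz gases, arXiv:2407.21194.
\bibitem{ST} R. Shu \& E. Tadmor, Newtonian repulsion and radial confinement: convergence towards steady state, arXiv:2009.13063.
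\bibitem{Sion} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} \textbf{8} (1958).
\bibitem{Villani} C. Villani, \emph{Topics in optimal transportation}, American Mathematical Society, 2003.
\end{thebibliography}

\end{document}
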